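# Negative Weights in Fixed Point Iterations with Fading Memory: a Converse to Mann's Method in Normed Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** In this article, we study iterations in which each iterate is a prescribed affine combination of the starting point and earlier operator values. We assume that the weights decay geometrically with age and that the newest weight stays away from zero. Call such a method safe if it gives bounded iterates and vanishing residuals for every non-expansive operator with a fixed point, in every normed space. We prove that a periodic method is safe if and only if its weights are nonnegative and satisfy a greatest common divisor condition. If the method advances steadily along a translation, one negative weight per period already yields an operator on $\ell^\infty$ whose iterates tend to infinity and whose residuals stay away from zero. For non-periodic methods that advance steadily and whose two newest weights are uniformly positive, negative weights of total size of order $n^{-\gamma}$ at step $n$ are safe exactly when $\gamma>1/2$. We apply these results to the directed Krasnosel'skiĭ-Mann iteration.

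**Keywords** Non-expansive operator, Mann iteration, Directed factors, Normed space, Weak convergence

**2020 MSC classification:** 47H09, 47J25, 47J26.

## 1 Introduction

The Krasnosel'skiĭ-Mann (KM) iteration [15, 17] needs no geometric assumption on the space. With a constant coefficient in $(0,1)$, its residuals vanish for every non-expansive operator with a fixed point in every normed space [13], at the rate $O(1/\sqrt n)$ [1, 6]. Tight bounds are also known for Mann's general mean value iterations [2, 3, 16]. All these results use convex combinations.

Many attempts to speed up the iteration leave the convex hull. Examples are directed terms [8, 9, 10], inertial terms [5, 7, 18], long steps and extragradient steps. Dong [9] asks how large the directed factor may be, and works in Hilbert spaces. The same recursion is used in dynamic programming [11], where the relevant norm is the maximum norm. This suggests a broader question: how far can any linear method depart from convex combinations and still work in every normed space?

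We answer it for methods whose weights decay geometrically with age and whose newest weight stays away from zero. A method is called *safe* if, for every non-expansive operator with a fixed point in every normed space and every starting point, the iterates are bounded and the residuals tend to zero.

- A periodic method is safe if and only if it is a Mann iteration satisfying a greatest common divisor condition (Theorem 6.1). Any number of steps and stages is allowed.
- If the method advances steadily along a translation, then negative weights of a fixed size recurring at bounded intervals make both requirements fail for a single operator (Theorem 5.2). The size may be arbitrarily small.
- For steadily advancing methods, boundedness forces $\sum\nu_n/\sqrt n<\infty$, where $\nu_n$ is the total negative weight at step $n$ (Theorem 5.1). The exponent is exact when the two newest weights are uniformly positive (Corollary 6.1).

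The closest necessity results known to us come from numerical differential equations. There, nonnegativity conditions characterize contractivity between two runs [14], and boundedness for operators satisfying only $\|Tx\|\le\|x\|$ [12]. They do not decide whether one run with one non-expansive operator succeeds, since a counterexample must then respect non-expansiveness between all pairs of iterates.

Two of our tools are borrowed. The worst-case operator in Lemma 5.1 is the construction of [2, 3], written for signed weights. The use of two Markov chains in Section 4 goes back to [6], and to [4] for perturbed iterations. The main new steps are Lemmas 5.2 and 5.4, which show that the effects of negative weights accumulate.

## 2 Preliminaries

In this section, we fix notation and recall two standard results.

Let $X$ be a real normed space. An operator $T:X\to X$ is non-expansive if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$. The residual at $x$ is $\|x-Tx\|$. We write $a^\pm=\max\{\pm a,0\}$. The letters $C,c$ denote positive constants that depend only on the method and may change from line to line.

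The directed KM iteration [8, 9] with a constant coefficient $\alpha\in(0,1)$ is

$$x_{k+1}=(1-\alpha)x_k+\alpha Tx_k+\beta_k(x_k-x_{k-1}),\qquad x_{-1}=x_0,\tag{1}$$

where $\beta_k=(1-\alpha)\delta_k\ge0$ is the directed factor. For $\delta_k\equiv\delta$, the assumptions of [10] for weak convergence in Hilbert spaces reduce to

$$\delta<\delta_{\mathrm H}:=\frac{2}{2+\alpha+\sqrt{\alpha^2+8\alpha}}.\tag{2}$$

The space $X$ has Opial's property if $y_n\rightharpoonup y$ implies $\liminf\|y_n-y\|<\liminf\|y_n-w\|$ for all $w\ne y$. Hilbert spaces, $\ell^p$ with $1<p<\infty$, and finite-dimensional spaces have it.

**Lemma 2.1** [19] *A real 1-Lipschitz function on a nonempty subset of a pseudometric space has a 1-Lipschitz extension to the whole space. Hence a non-expansive map from a nonempty subset of $\ell^\infty$ into $\ell^\infty$ has a non-expansive extension to $\ell^\infty$.*

**Lemma 2.2** (cf. [20]) *Let $X$ be reflexive with Opial's property, and let $T$ be non-expansive. If $\{x_n\}$ is bounded, $x_n-Tx_n\to0$, and $\|x_n-z\|$ converges for each fixed point $z$, then $\{x_n\}$ converges weakly to a fixed point.*

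## 3 Iterations with Fading Memory

In this section, we describe the class of methods and give examples.

A method is an array of real weights $K_{n,j}$, $-1\le j<n$. For some $C_0>0$ and $q,\varepsilon\in(0,1)$, we assume that

$$\sum_{j=-1}^{n-1}K_{n,j}=1,\qquad |K_{n,j}|\le C_0q^{\,n-j},\tag{3}$$

$$|K_{n,n-1}|\ge\varepsilon.\tag{4}$$

**Algorithm 3.1** iteration with fading memory

1: Choose $x_0\in X$. Set $u_{-1}:=x_0$ and $n:=1$.

2: Compute $u_{n-1}:=Tx_{n-1}$ and

$$x_n=\sum_{j=-1}^{n-1}K_{n,j}u_j.$$

Set $n:=n+1$ and repeat.

Every point at which $T$ is evaluated counts as an iterate, so multi-stage methods are included. Mann iterations are those with nonnegative weights. Condition (3) excludes persistent anchoring, as in Halpern's iteration.

The method is *periodic* if, for some $p\ge1$, $K_{n+p,j+p}=K_{n,j}$ whenever $j\ge0$. For such methods we shall need the condition

$$K_{n,j}\ge0\ \ (0\le j<n),\qquad \gcd\{n-1-j:\ j\ge0,\ K_{n,j}\ne0\}=1.\tag{5}$$

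Its second part excludes, for instance, the Picard iteration.

Put $t_{-1}=0$ and $t_n=1+\sum_jK_{n,j}t_j$. These are the values $u_n$ for the translation $Tx=x+1$ on $\mathbb R$, started at $0$. The method *advances steadily* if, for some integer $A\ge1$,

$$|t_n-t_{n-1}|\le A,\qquad t_n\ge t_m+1\quad\text{whenever } n\ge m+A.\tag{6}$$

We measure negative weights by

$$\nu_n=\sum_jK_{n,j}^-,\qquad \bar\nu_n=\sum_j(n-j)K_{n,j}^-.$$

Splitting the second sum at $n-j=C\log n$ gives

$$\nu_n\le\bar\nu_n\le C\nu_n\log n+C/n,\qquad n\ge2.\tag{7}$$

The following methods satisfy (3), (4) and (6).

(a) *The iteration (1), with $\beta_k\in[0,1)$ tending to a limit $\beta<1$.* Here $K_{n,n-1}=\alpha$, and each column of weights solves
$$\xi_{k+1}=(1-\alpha+\beta_k)\xi_k-\beta_k\xi_{k-1}.\tag{8}$$
The limiting characteristic roots lie in the open unit disc, which gives (3). For $n\ge1$, $t_n-t_{n-1}$ lies between $\alpha$ and $\alpha/(1-\sup\beta_k)$.

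(b) *The KM iteration with periodic coefficients $\alpha_k\in(0,2)$.* A long step $\alpha_k>1$ creates the negative weight $K_{k+1,k-1}=(1-\alpha_k)\alpha_{k-1}$.

(c) *The extragradient method* $y=x-h(x-Tx)$, $x_{\rm new}=x-h(y-Ty)$, with $0<h<1$. It has period two. It also has a negative weight, because
$$x_{\rm new}=(1-h+h^2)x-h^2Tx+hTy.$$

For constant $\delta$, Corollary 6.2 shows that (1) is safe up to $\delta_{\mathrm N}:=(1-\sqrt\alpha)/(1+\sqrt\alpha)$. Table 1 compares this value with (2).

Table 1: Bounds on $\delta$ in Hilbert spaces and in general normed spaces

| $\alpha$ | 0.15 | 0.25 | 0.40 | 0.50 | 0.60 | 0.75 | 0.90 |
|---|---|---|---|---|---|---|---|
| $\delta_{\mathrm H}$ | 0.6143 | 0.5426 | 0.4725 | 0.4384 | 0.4105 | 0.3765 | 0.3490 |
| $\delta_{\mathrm N}$ | 0.4417 | 0.3333 | 0.2251 | 0.1716 | 0.1270 | 0.0718 | 0.0263 |

**Remark 3.1** The enlarged values in [9, Table 1] exceed $\delta_{\mathrm H}$ and cannot be valid. To see this, test (1) on $Tx=\tau x$ in $\mathbb C$, in the spirit of [7], with constant $\beta<1$. A number $\zeta\neq0$ is a characteristic root when $\alpha\tau=\zeta+\beta/\zeta-(1-\alpha+\beta)$. For $\zeta=e^{i\theta}$,
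$$|\alpha\tau|^2=\alpha^2+\big((1-\beta)^2-\alpha(1+\beta)\big)\theta^2+O(\theta^4).$$
The coefficient of $\theta^2$ is negative if $\delta>\delta_{\mathrm H}$. By continuity, some $|\tau|<1$ then has a root with $|\zeta|>1$. The other root is $\beta/\zeta\ne1$, so the orbit from $x_{-1}=x_0=1$ is unbounded. The discrepancy appears to be numerical: at $\alpha=0.5$, $\sigma=0.54$, formula (10) of [9] gives $0.427$, whereas the table lists $0.4769$.

## 4 Weak convergence

In this section, we prove the sufficient conditions.

**Lemma 4.1** *Let $(P_{n,j})_{j<n}$ be a Markov kernel on $\mathbb Z$. Suppose that, for some positive integers $R,S$ and all $n$,*
$$P_{n,j}\le Cq^{n-j},\qquad P_{n,n-1}\ge c,\qquad (P^R)_{n,n-S}\ge c,\qquad (P^R)_{n,n-S-1}\ge c.$$
*Let $J,J'$ be independent chains started at $n$ and $n-1$, and let $\tau=\min\{k:J_k=J'_k\}$. Then $\mathbb P(\tau>k)\le C/\sqrt{k+1}$, uniformly in $n$.*

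*Proof* A chain visits each site at most once. Hence, if it starts above $m$, its first position $J^{(m)}$ in $(-\infty,m]$ satisfies
$$\mathbb P(J^{(m)}\le m-l)\le\sum_{i>m}\sum_{j\le m-l}Cq^{i-j}\le Cq^l.\tag{9}$$

We first construct a sequence $v$ with
$$v_n=1+\sum_jP_{n,j}v_j,\qquad |v_n-v_{n-1}|\le C,\qquad v_n-v_m\ge c(n-m)-C\quad(n\ge m).\tag{10}$$
Start two chains at $n$ and $n-1$, and always move the higher one until they occupy the same site. End a round whenever the moving chain reaches or passes the other. A round with initial gap $g$ takes at most $g$ moves, and ends in coincidence with probability at least $c^g$. By (9), the next gap has a uniformly geometric conditional tail. Thus any two consecutive rounds produce coincidence with probability bounded below, and the expected total number of moves is bounded. After coincidence, let both chains follow the same path.

It follows that the expected number $v_n^N$ of visits to $[-N,\infty)$ satisfies $|v^N_n-v^N_{n-1}|\le C$. A pointwise subsequential limit of $v^N_n-v^N_0$ has the first two properties in (10). For the third, stop the martingale $v_{J_k}+k$ at $J^{(m)}$. The expected stopping time is at least $c(n-m)$, and (9) controls the overshoot.

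Next, for every $h\ge1$,
$$(P^{hR})_{n,n-hS-i}\ge c^h,\qquad 0\le i\le h.\tag{11}$$
Fix $h$ such that $v_m-v_{m-h}\ge1$ for all $m$. Observe the independent chains every $hR$ steps. Let $\Delta_i$ be the difference of their $v$-values at the $i$th observation, and let $\tau'$ be the first observation at which the chains coincide.

The sequence $\Delta_i$ is a martingale. Conditionally on the past, its increment $\xi$ satisfies $\mathbb P(|\xi|>y)\le Ce^{-2\theta_0y}$ for some fixed $\theta_0>0$. By (11), it also satisfies $\mathbb P(|\xi|\ge1/2)\ge c$. Thus $\mathbb Ee^{\pm\theta\xi}\ge1+c\theta^2$ for $0<\theta\le\theta_0$.

Put $\phi_\theta(y)=1-e^{-\theta|y|}$. The identity $e^{-\theta|y|}=e^{-\theta y}-2\sinh(\theta y^-)$, applied after a change of sign if $\Delta_i<0$, yields
$$\mathbb E\big[\phi_\theta(\Delta_{i+1})-\phi_\theta(\Delta_i)\mid\text{past}\big]\le-c\theta^2e^{-\theta|\Delta_i|}+C\theta e^{-2\theta_0|\Delta_i|}.$$
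With $U(\theta)=\mathbb E\sum_{i<k\wedge\tau'}e^{-\theta|\Delta_i|}$, summation gives
$$\mathbb E\phi_\theta(\Delta_{k\wedge\tau'})+c\theta^2U(\theta)\le C\theta\big(1+U(2\theta_0)\big).\tag{12}$$

If $|\Delta_i|\le y$, then (10) bounds the gap between the chains. By (11), they then meet within a bounded number of observations with probability bounded below, both bounds depending on $y$. Therefore
$$U(2\theta_0)\le e^{-\theta_0y}U(\theta_0)+C(y).$$
Taking $\theta=\theta_0$ in (12) and $y$ large, we get $U(2\theta_0)\le C$, uniformly in $k$ and $n$.

Finally, use $1=\phi_\theta(y)+e^{-\theta|y|}$ and (12) to obtain
$$k\,\mathbb P(\tau'>k)\le\sum_{i<k}\mathbb P(\tau'>i)\le Ck\theta+C/\theta.$$
Choose $\theta=\theta_0/\sqrt k$ and note that $\tau\le hR\tau'$. □

**Theorem 4.1** *Assume (3), (4) and one of the following:*

*(i) the method is periodic and satisfies (5);*

*(ii) $K_{n,n-1},K_{n,n-2}\ge\varepsilon$ for $n\ge2$, $\sqrt n\,\bar\nu_n\to0$, and $\sum\bar\nu_n/\sqrt n<\infty$.*

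*Then, for every non-expansive $T$ on a normed space $X$ and every fixed point $z$ of $T$,*
$$\|x_n-z\|\le C\|x_0-z\|,\qquad \|x_n-Tx_n\|\le\frac{C\|x_0-z\|}{\sqrt{n+1}}.$$
*If, in addition, $X$ is reflexive with Opial's property, then $\{x_n\}$ converges weakly to a fixed point.*

*Proof* Put $u_j=x_0$ for all $j<0$. We first choose a kernel $P$ for Lemma 4.1.

In case (i), extend the weights with $j\ge0$ periodically to $\mathbb Z$. By (3), the extended rows sum to one. By (5), two consecutive integers $l,l+1$ are sums of numbers $n-1-j$ with $P_{n,j}>0$. From any site, unit steps lead to any phase of the period, where any chosen jump can be made. After padding with unit steps, we obtain paths with a common number $R$ of steps and lengths $R+l$ and $R+l+1$. There are finitely many phases, so Lemma 4.1 applies.

In case (ii), take $P_{n,j}=K^+_{n,j}/(1+\nu_n)$ for $n\ge2$, and $P_{n,n-1}=P_{n,n-2}=1/2$ for $n\le1$. The lemma applies with $R=S=1$.

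Set
$$e_n=x_n-\sum_jP_{n,j}u_j,\qquad D_n=\max_{j\le n}\|u_j-z\|,\qquad Q_n=\max_{0\le j\le n}\sqrt{j+1}\,\|u_j-u_{j-1}\|.$$
Summing consecutive differences gives
$$\|u_n-u_j\|\le2Q_n(n-j)/\sqrt{n+1},\qquad j\le n.\tag{13}$$
In case (i), $e_n=0$. In case (ii), $e_n=\sum_j(K_{n,j}-P_{n,j})(u_j-u_{n-1})$ and $|K_{n,j}-P_{n,j}|\le K^-_{n,j}+\nu_nP_{n,j}$ for $n\ge2$. In both cases,
$$\|e_n\|\le CQ_{n-1}\bar\nu_n/\sqrt n,\qquad n\ge2.\tag{14}$$

For chains started at $m,m'\ge2$, non-expansiveness gives
$$\|u_m-u_{m'}\|\le\|x_m-x_{m'}\|\le\mathbb E\|u_{J_1}-u_{J'_1}\|+\|e_m\|+\|e_{m'}\|.$$
Iterate this inequality from $(n,n-1)$. Stop when the chains meet, when one falls below $n/2$, or after $k=\lfloor cn\rfloor$ steps. The jumps have uniform exponential moments, so for small $c$ the second event has exponentially small probability. Lemma 4.1 gives $\mathbb P(\tau>k)\le C/\sqrt n$ and $\mathbb E(\tau\wedge k)\le C\sqrt n$. Hence
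$$\|u_n-u_{n-1}\|\le CD_n/\sqrt n+C\sqrt n\max_{n/2\le j\le n}\|e_j\|.$$

By (14) and $\sqrt n\,\bar\nu_n\to0$, this implies $\sqrt{n+1}\,\|u_n-u_{n-1}\|\le CD_n+Q_{n-1}/2$ for large $n$. Thus $Q_n\le CD_n$ for all $n$. Moreover, for $n\ge2$,
$$\|u_n-z\|\le\|x_n-z\|\le D_{n-1}+\|e_n\|\le(1+C\bar\nu_n/\sqrt n)D_{n-1}.$$
So $D_n$, $Q_n$ and $\|x_n-z\|$ are at most $C\|x_0-z\|$. The residual bound follows from (13) and $x_n-u_n=\sum_jK_{n,j}(u_j-u_n)$.

Finally, $a_n=\|u_n-z\|$ satisfies $a_n\le\sum_jP_{n,j}a_j+\|e_n\|$. Iterating down to level $m$ gives
$$a_n\le\mathbb Ea_{J^{(m)}}+\sum_{j>m}\|e_j\|.$$
By (9), (13) and (14), the right-hand side is $a_m+o(1)$ as $m\to\infty$, uniformly in $n>m$. Hence $a_n$ converges, and so does $\|x_n-z\|$. Lemma 2.2 completes the proof. □

## 5 Divergence

In this section, we prove the necessary conditions. We assume (3) and (4) throughout. For a real function $\psi$, we write $K\psi(n)=\sum_{j=-1}^{n-1}K_{n,j}\psi(j)$.

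Define numbers $M_n$ and $d(m,n)$ recursively, starting with $M_{-1}=1$. A function $\psi$ on $\{-1,\dots,n-1\}$ is *admissible* if
$$|\psi(j)|\le M_j\quad(-1\le j<n),\qquad |\psi(i)-\psi(j)|\le d(i,j)\quad(0\le i,j<n).$$
With suprema over these functions, put
$$M_n=\sup|K\psi(n)|,\qquad d(m,n)=d(n,m)=\sup|K\psi(n)-K\psi(m)|\quad(0\le m\le n).$$

**Lemma 5.1** *There are a non-expansive $T:\ell^\infty\to\ell^\infty$ with $T0=0$ and a starting point such that*
$$\|x_n\|=M_n,\qquad \|x_m-x_n\|=d(m,n),\qquad \|x_n-Tx_n\|\ge|K\psi(n)-\psi(n)|$$
*for every admissible $\psi$ on $\{-1,\dots,n\}$. Moreover, let $\{x'_n\}$ be generated by any non-expansive operator, starting within distance one of a fixed point. Then $\|x'_m-x'_n\|\le d(m,n)$.*

*Proof* Regard $M_j$ as the distance from $j\ge0$ to an extra point $*$, and put $\psi(*)=0$. Suppose that all distances on $\{*,0,\dots,n\}$ are suprema over the admissible functions on $\{-1,\dots,n-1\}$. Then they form a pseudometric. By Lemma 2.1, each such function extends admissibly to $n$. So these suprema are unchanged at the next stage, and the claim holds for all $n$ by induction.

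Choose a countable family $I$ of infinite admissible sequences whose restrictions are dense at each stage. Set $u_j=(\psi(j))_{\psi\in I}\in\ell^\infty$ and $x_n=\sum_jK_{n,j}u_j$. Then $\|x_n\|=M_n\ge\|u_n\|$ and $\|x_m-x_n\|=d(m,n)\ge\|u_m-u_n\|$. Extend the map $0\mapsto0$, $x_n\mapsto u_n$ by Lemma 2.1. The residual bound follows by density.

For the last claim, let $z$ be the fixed point. By induction, $j\mapsto\varphi(u'_j-z)$ is admissible for every linear functional $\varphi$ of norm one. Now take suprema over $\varphi$. □

The function $\psi\equiv1$ shows that $M_n\ge1$. Define
$$s_n=\min\{1,\ d(0,n),\dots,d(n-1,n)\},\qquad s_0=1.$$
The function equal to $s_n$ at $n$ and to zero before $n$ is admissible. Thus, for the operator of Lemma 5.1,
$$s_{n+1}\ge\varepsilon s_n,\qquad \|x_n-Tx_n\|\ge s_n.\tag{15}$$

We shall also use the following observation. If $\psi$ is 1-Lipschitz for $d$ and $\psi(-1)=\psi(0)$, then $\psi$ is admissible up to an additive constant. Indeed, extend it to $*$, subtract $\psi(*)$, and use $M_0=1$. Additive constants do not affect $K\psi(n)-K\psi(m)$.

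The next lemma shows that negative weights turn separation between iterates into distance from the fixed point.

**Lemma 5.2** *Put $g_n=\sum_{j=0}^{n-1}K^-_{n,j}\min_{j\le i<n}s_i$. If $\{M_n\}$ is bounded, then $\sum\min\{s_n,g_n\}<\infty$.*

*Proof* Choose $L\ge1$ with $C_0\sum_{l>L}lq^l\le1/2$. Define
$$a_n=\min\{M_j:\ j\ge-1,\ n-L\le j<n\},\qquad E_n=\sum_j|K_{n,j}|(a_n-M_j)^+,$$
$$b_n=\min\{s_n,\ M_n-a_{n+1}\}\ge0.$$

Consider two functions $\chi$ on $\{-1,\dots,n-1\}$. The first equals $-\min_{j\le i<n}s_i$ at each $j\ge0$ with $K_{n,j}<0$, and vanishes elsewhere. The second equals $b_{n-1}\operatorname{sign}K_{n,n-1}$ at $n-1$, and vanishes elsewhere. Both satisfy $|\chi|\le1$, and $|\chi(i)-\chi(j)|\le s_j\le d(i,j)$ for $0\le i<j$.

Hence $\psi(j)=\min\{M_j,a_n+\chi(j)\}$ is admissible in both cases. Also $(a_n+\chi(j)-M_j)^+\le(a_n-M_j)^+$. Evaluating $K\psi(n)$, we get
$$M_n\ge a_n+\max\{g_n,\varepsilon b_{n-1}\}-E_n,\qquad n\ge1.\tag{16}$$
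In particular, $a_{n+1}\ge a_n-E_n$. This also holds for $n=0$, since $a_0=a_1=1$.

The term $(a_n-M_j)^+$ vanishes if $n-j\le L$, and never exceeds $\sum_{i=j+1}^{n-1}(a_{i+1}-a_i)^+$. By the choice of $L$,
$$\sum_{n\le N}E_n\le\frac12\sum_{i<N}(a_{i+1}-a_i)^+\le\frac12\Big(\sup_nM_n+\sum_{i<N}E_i\Big).$$
Therefore $E'_n:=E_n+|a_{n+1}-a_n|$ is summable.

From (15) and (16),
$$b_n\ge\varepsilon b_{n-1}-E'_n,\qquad b_n\ge\min\{s_n,g_n\}-E'_n.$$
Given $n$, choose $j\in[n,n+L)$ with $M_j=a_{n+L}$. Then $b_j\le a_{n+L}-a_{j+1}\le\sum_{j<i<n+L}E'_i$. Iterating the first inequality from $n$ to $j$ gives
$$\varepsilon^Lb_n\le\sum_{n<i<n+L}E'_i.$$
Thus $\sum b_n<\infty$, and the second inequality completes the proof. □

Next, we derive lower bounds on $d$. For $H\ge1$, define
$$e_H(y)=\min\{|y|/H,1\}^4,\qquad f_H(y)=\int_0^y(1-e_H(w))\,dw,\qquad \Psi(y)=\tfrac12f_H(2y).$$
For $y\ge0$, the value $f_H(y)$ is nondecreasing in $y$ and $H$, and $\partial_Hf_H(y)=\frac45\min\{y/H,1\}^5$. Consequently, for $y,\eta\ge0$,
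$$\tfrac45\min\{y,H\}\le f_H(y)\le\min\{y,H\},\qquad f_{H+\eta}(y)\le f_H(y)+\eta e_H(y).\tag{17}$$
The derivative $\Psi'$ is nonnegative, even, and nonincreasing in $|y|$. Its integral over an interval of given length is therefore largest when the interval is centered at zero. This means that
$$|\Psi(y)-\Psi(y')|\le f_H(|y-y'|).\tag{18}$$

Call an index $j\ge0$ *$(\rho,H)$-good* if $d(i,j)\ge\rho f_H(|t_j-t_i|)$ for all $0\le i<j$. This property persists when $\rho$ or $H$ is decreased. For $0\le m<n$, write
$$k=t_n-t_m,\qquad \kappa=\min\{k,H\},\qquad \psi_{m,n}(j)=\Psi(t_j-t_n+1+\kappa/2).$$
Under (6), we have $k\ge-A^2$, and $k\ge(n-m)/A-1$ if $n-m\ge A$.

**Lemma 5.3** *Assume (6). Let $H\ge A^2$, $0<\rho\le1$ and $\sigma=\varepsilon^A/(2A)$. There are constants $B_0,B_1$, depending only on the method, for which the following hold.*

*(i) If all nonnegative indices in $[n-A,n)$ are $(\rho,H)$-good, then $s_n\ge\sigma\rho$.*

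*(ii) $|K\psi_{m,n}(n)-K\psi_{m,n}(m)-f_H(k)|\le B_0(1+|\kappa|)^3/H^4$.*

*(iii) If $s_n\ge\sigma\rho$ and $\rho\psi_{m,n}$ is admissible up to a constant, then*
$$d(m,n)\ge\rho\,(1-B_1\kappa^2/H^4)\,f_H(|k|).$$

*Proof* (i) For $n\le A$, use (15). Otherwise (6) gives $t_{n-1}\ge1+\max_{j<n-A}t_j$. So some $r\in[n-A,n)$ satisfies $t_r\ge1/A+\max_{j<r}t_j$. Then $s_r\ge\rho/(2A)$ by (17), and (15) applies.

(ii) For $r\in\{m,n\}$, put $y_j=t_j-t_r+1$. Then $\sum_jK_{r,j}y_j=0$ and $|y_j|\le A(r-j)+1$. We have
$$K\psi_{m,n}(r)=\sum_jK_{r,j}\Psi(w_r+y_j),\qquad w_n=\kappa/2,\quad w_m=\kappa/2-k,$$
and $\Psi(w_n)-\Psi(w_m)=f_H(k)$. The derivative $\Psi'$ is Lipschitz, with $|\Psi''(y)|\le8\min\{2|y|,H\}^3/H^4$ almost everywhere. Between $w_r$ and $w_r+y_j$, this is at most $8(|\kappa|+2|y_j|)^3/H^4$. In Taylor's formula the linear terms cancel, and (3) bounds the sum of the remainders.

(iii) If $|k|<\sigma$, then $d(m,n)\ge\sigma\rho\ge\rho f_H(|k|)$. Otherwise $(1+|\kappa|)^3\le C\kappa^2f_H(|k|)$ by (17), and we apply (ii). □

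**Theorem 5.1** *Assume (3), (4) and (6). If $\sum\nu_n/\sqrt n=\infty$, then there are a non-expansive $T$ on $\ell^\infty$ with $T0=0$ and a starting point for which $\{x_n\}$ is unbounded.*

*Proof* Fix $N\ge1$. Put $H=\max\{A^2,\sqrt{2B_1N}\}$ and $\rho_n=H^{-1}(1-B_1/H^2)^n$. We claim that each $n$ is $(\rho_n,H)$-good.

This is trivial for $n=0$. Suppose that it holds before $n$. Then $\rho_{n-1}\psi_{m,n}$ is admissible, by (18) and because its modulus is at most one. Parts (i) and (iii) of Lemma 5.3 give the claim for $n$.

Consequently $s_N\ge\sigma\rho_{N-1}\ge\sigma/(2H)\ge c/\sqrt N$. Since $\nu_n$ is bounded,
$$\min\{s_n,g_n\}\ge c\,(\nu_n-K^-_{n,-1})/\sqrt n.$$
The series of these terms diverges, because $K_{n,-1}$ decays geometrically. Now apply Lemmas 5.2 and 5.1. □

We say that *negative weights recur* if there are $c_0\in(0,1)$ and an integer $G$ such that
$$\text{for every large } n,\ \text{some } r\in(n-G,n] \text{ has a weight } K_{r,j}\le-c_0.\tag{19}$$
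By (3), such a weight has $r-j\le L_0$ for a fixed integer $L_0\ge1$. The next lemma shows that $H$ can then be increased at a very small cost in $\rho$.

**Lemma 5.4** *Assume (6) and (19). There are $\eta,B,H_0>0$ with the following property. Let $H\ge H_0$, $0<\rho\le1$ and $n\ge2AH$. If all indices in $[n-2AH,n)$ are $(\rho,H)$-good, then $n$ is $\big((1-BH^{-4})\rho,\ H+\eta\big)$-good.*

*Proof* In this proof, "large" means larger than a constant depending only on the method. We take $H_0$ large.

Let $n-G<r\le n$ and $0\le m<r$. Write $\psi=\psi_{m,r}$, $k=t_r-t_m$ and $\kappa=\min\{k,H\}$. The function $\psi$ is constant for $j\le r-A(H+2)$, hence for $-1\le j\le n-2AH$. By (18), $\rho\psi$ is admissible up to a constant. Lemma 5.3(i) also gives
$$s_j\ge\sigma\rho,\qquad n-AH\le j\le n.\tag{20}$$

Suppose now that $k$ is large, and put $e=e_H(k)=(\kappa/H)^4$. Fix $i\in[r-L_0,r)$. We determine how far the single value $\psi(i)$ can be moved. By (6), every other index $0\le j<r$ falls into one of two cases.

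*Case 1: $|t_i-t_j|\le\kappa/4$.* The arguments of $\Psi$ at $i$ and $j$ are both at least $\kappa/6$. Between them, $\Psi'\le1-e/81$. On the other hand, $f_H'\ge1-e/256$ on $[0,\kappa/4]$. Therefore, using (20),
$$\rho|\psi(i)-\psi(j)|\le\Big(1-\frac e{200}\Big)\rho f_H(|t_i-t_j|)\le d(i,j)-\frac{\rho\sigma e}{200}.$$

*Case 2: $t_i-t_j>\kappa/4$.* Here $0\le\rho(\psi(i)-\psi(j))\le\rho f_H(t_i-t_j)\le d(i,j)$, and $d(i,j)\ge\sigma\rho$.

Hence $\psi(i)$ can always be lowered by $\sigma e/200$, with $\rho\psi$ remaining admissible up to a constant.

Say that an index $i$ has *margin* $b>0$ if
$$d(j,i)\ge\rho\big(f_H(t_i-t_j)+b\,e_H(t_i-t_j)\big)$$
for all $0\le j<i$ such that $t_i-t_j$ is large. If $i=r-1$ has margin $b$, then $\psi(i)$ can also be raised by $\min\{\sigma/200,\,b/256\}\,e$. Indeed, $e_H(t_i-t_j)\ge e/256$ in Case 2.

Since $k$ is large, $m\le i$. So moving $\psi(i)$ leaves $K\psi(m)$ unchanged. Suppose that an allowed move increases $K\psi(r)$ by at least $2b'e$, where $b'>0$ is a constant. Then Lemma 5.3(ii) gives, for large $\kappa$,
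$$d(m,r)\ge\rho\Big(f_H(k)+\frac{2b'\kappa^4-B_0(1+\kappa)^3}{H^4}\Big)\ge\rho\big(f_H(k)+b'e\big).$$
That is, $r$ has margin $b'$.

Start with the row $r$ supplied by (19), and lower $\psi$ at its negative weight. This gives $r$ a margin. In each later row $r$, take $i=r-1$. Raise $\psi(i)$ if $K_{r,r-1}>0$, and lower it otherwise. By (4), this row also acquires a margin. After at most $G$ steps, $n$ has a margin $\eta$, valid for $k\ge k_0$. The constants $\eta$ and $k_0>A^2$ do not depend on $H$, $\rho$ or $n$.

For $k=t_n-t_m\ge k_0$, (17) now gives $d(m,n)\ge\rho f_{H+\eta}(k)$. Otherwise $|k|<k_0$. In that case, use Lemma 5.3(iii) together with
$$f_H(|k|)\ge(1-k_0^4/H^4)|k|\ge(1-k_0^4/H^4)f_{H+\eta}(|k|).$$
The claim follows with $B=B_1k_0^2+k_0^4$. □

**Theorem 5.2** *Assume (3), (4) and (19). Then the method is not safe. If (6) also holds, there are a non-expansive $T$ on $\ell^\infty$ with $T0=0$ and a starting point such that*
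$$\inf_n\|x_n-Tx_n\|>0\qquad\text{and}\qquad\|x_n\|\to\infty.$$

*Proof* Suppose that the method is safe. Then $\{M_n\}$ is bounded, by Lemma 5.1. For each large $m$, (19) supplies a row $r\in(m+L_0,m+L_0+G]$ with a weight at most $-c_0$. By (15),
$$\min\{s_r,g_r\}\ge c_0\varepsilon^{L_0+G}s_m.$$
Each $r$ is used at most $G$ times, so Lemma 5.2 gives $\sum s_m<\infty$.

Run the method with the right shift on $\ell^1$, starting from the first unit vector. By Lemma 5.1, for large $n$ the iterate $x'_n$ lies within $s_n$ of an earlier iterate. So, for large $N$, the whole orbit lies within $\sum_{n>N}s_n$ of $\{x'_0,\dots,x'_N\}$. Thus it is relatively compact. As the residuals vanish, a cluster point is fixed by the shift, and hence is zero. But the coordinates of every iterate sum to one. This contradiction proves the first claim.

Now assume (6). Enlarge $H_0$ so that $H_0\ge A^2$ and $H_0^4\ge2B$. Set
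$$H_l=H_0+l\eta,\qquad N_0=0,\qquad N_{l+1}=N_l+\lceil2AH_l\rceil.$$
Put $\rho_n=\varepsilon^{N_1}/H_0$ for $n<N_1$, and
$$\rho_n=(1-BH_{l-1}^{-4})\rho_{n-1},\qquad N_l\le n<N_{l+1},\quad l\ge1.$$

Each $n\in[N_l,N_{l+1})$ is $(\rho_n,H_l)$-good. For $l=0$, this follows from $s_n\ge\varepsilon^n$. For $l\ge1$, it follows by induction from Lemma 5.4 with $(\rho,H)=(\rho_{n-1},H_{l-1})$, because $n-2AH_{l-1}\ge N_{l-1}$.

Since $\sum_l\lceil2AH_l\rceil H_{l-1}^{-4}<\infty$, the numbers $\rho_n$ decrease to some $\rho>0$. For the operator of Lemma 5.1, Lemma 5.3(i) and (15) give $\|x_n-Tx_n\|\ge\sigma\rho$. Finally,
$$\|x_n-x_0\|\ge\rho f_{H_l}(|t_n-t_0|)\to\infty.\qquad\square$$

## 6 Exact conditions

In this section, we combine the two directions.

**Theorem 6.1** *A periodic method satisfying (3) and (4) is safe if and only if (5) holds. If it also satisfies (6), then (5) is already necessary for the residuals to vanish for all non-expansive operators with a fixed point in all normed spaces.*

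*Proof* Theorem 4.1 gives sufficiency. A negative weight $K_{n,j}$ with $j\ge0$ implies (19) by periodicity, so Theorem 5.2 applies.

It remains to consider nonnegative weights for which some integer $g\ge2$ divides all the numbers $n-1-j$ in (5). Put $\omega=e^{2\pi i/g}$. On $\mathbb C\times\mathbb R$ with the norm $|w|+|y|$, the operator
$$T(w,y)=\big(\omega w+(y-1+\varepsilon)^+,\ 0\big)$$
is non-expansive and fixes zero. Start from $x_0=(0,1)$.

For $n\ge1$, the second coordinate of $x_n$ is $K_{n,-1}\le1-\varepsilon$. By induction, the first coordinate is $\varepsilon\omega^{n-1}h_n$, where $h_0=1$ and $h_n=\sum_{j\ge0}K_{n,j}h_j$. Thus $h_n$ is the probability that the chain with kernel $K$, started at $n$, visits zero.

By the estimate (9), for a fixed large $m$, the chain visits $[0,m]$ with probability at least $1/2$. It can then reach zero by unit steps, so $h_n\ge\varepsilon^m/2$. The residual is at least $\varepsilon|1-\omega|h_n$, and does not vanish. □

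In particular, Theorem 5.2 applies to the extragradient method for every $h\in(0,1)$. It also applies to example (b) whenever one coefficient per period exceeds one.

**Corollary 6.1** *Assume (3), (6), and $K_{n,n-1},K_{n+1,n-1}\ge\varepsilon$ for $n\ge1$. If $cn^{-\gamma}\le\nu_n\le Cn^{-\gamma}$ for large $n$, then the method is safe if and only if $\gamma>1/2$.*

*Proof* Combine (7) with Theorems 4.1 and 5.1. □

**Corollary 6.2** *Consider (1) with $0<\alpha<1$ and $0\le\beta_k<1$. Put*
$$r=1-\sqrt\alpha,\qquad \lambda_*=\frac{2\pi^2\,r\,(\log r)^2}{\sqrt\alpha}.$$

*(i) For $\beta_k\equiv\beta=(1-\alpha)\delta$, the iteration is safe if and only if $\sqrt\beta\le r$, that is, $\delta\le\delta_{\mathrm N}$.*

*(ii) Let $\sqrt{\beta_k}=r+\lambda/(\log k)^2$ for large $k$, where $\lambda>0$. The iteration is safe if $\lambda<\lambda_*$, and is not safe if $\lambda>\lambda_*$.*

*Proof* (i) Let $\zeta_1,\zeta_2$ be the characteristic roots of (8). Then $K_{n,n-l}=\alpha\sum_{i=0}^{l-1}\zeta_1^i\zeta_2^{\,l-1-i}$ for $1\le l\le n$. If $\sqrt\beta\le r$, both roots are nonnegative and $K_{n,n-2}>0$ for $n\ge2$, so (5) holds. Otherwise the roots are $\sqrt\beta\,e^{\pm i\theta}$ with $0<\theta<\pi/2$, and
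$$K_{n,n-l}=\alpha\beta^{(l-1)/2}\,\frac{\sin l\theta}{\sin\theta},\qquad 2\sqrt\beta\,(1-\cos\theta)=\alpha-(1-\sqrt\beta)^2.\tag{21}$$
Some of these weights are negative. Apply Theorem 6.1.

(ii) The weights are $\alpha$ times entries of products of the companion matrices of (8). These products decay geometrically, uniformly, and $|\beta_j-\beta_n|\le C(n-j)/n$. Replace the factors one at a time by the matrix for $\beta_n$. This shows that row $n$ differs from the weights (21) with $\beta=\beta_n$ by $O(1/n)$ in total.

For these constant-parameter weights, (21) gives
$$\theta_n\sim\frac{\sqrt{2\lambda\sqrt\alpha/r}}{\log n}.$$
Their total negative weight lies between two constant multiples of $\beta_n^{\pi/(2\theta_n)}$. For the upper bound, use $(\sin l\theta_n)^-\le(l\theta_n-\pi)^+$. For the lower bound, take $l=\lceil\pi/\theta_n\rceil+1$. Hence
$$\nu_n=n^{-\gamma+o(1)}+O(1/n),\qquad \gamma=\tfrac12\sqrt{\lambda_*/\lambda}.$$

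If $\lambda>\lambda_*$, Theorem 5.1 applies. If $\lambda<\lambda_*$, then (7) and $K_{n,n-2}\ge\alpha(1-\alpha)$ allow us to apply Theorem 4.1(ii). □

## 7 Conclusions

In this article, we have shown that, among periodic methods satisfying (3) and (4), only Mann iterations work in every normed space. For non-periodic methods, under the assumptions of Corollary 6.1, the critical decay of negative weights is $n^{-1/2}$. For the directed KM iteration, this identifies the largest safe constant factor below one. It also gives the sharp constant in the excess of order $(\log k)^{-2}$ that variable factors can afford.

Some questions remain open. The operators of Lemma 5.1 act on $\ell^\infty$, and we have not determined the exact conditions in a fixed space such as $L^p$. The hypotheses of Theorems 4.1(ii) and 5.1 leave a gap for irregular or borderline sequences $\nu_n$, and we have not treated the case $\lambda=\lambda_*$. Anchored methods and methods with adaptive weights lie outside our assumptions.
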